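\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\rw}{\mathrm w}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Power Means and a Short Proof\\[2pt]
of the Weighted Chernoff Theorem}
\author{Claude}
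\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kelbert and Kalimulina that the
optimal total loss in binary i.i.d.\ testing under a factorised weight satisfies
\[
L_n^*=\exp\{-nD_C^{\rw}(\bP,\bQ)+o(n)\},\qquad n\to\infty,
\]
with $D_C^{\rw}$ the weighted Chernoff information. The minimum of the two
likelihoods is replaced by the soft minimum $(a^{-\eps}+b^{-\eps})^{-1/\eps}$.
Each observation multiplies this quantity by a power mean of the two densities,
and power means tend to geometric means as $\eps\to0$. Tonelli's theorem and
Fatou's lemma then give the result. There is no change of measure, law of large
numbers, convex duality or separate boundary case, and the integrability
hypotheses of the original statement are not needed. The argument also gives a
finite-$n$ bound and extends to the exclusion of one of $M$ hypotheses.
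\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\bP$ and $\bQ$ be probability measures on a measurable space $\cX$, with
densities $p$ and $q$ relative to a $\sigma$-finite measure $\mu$. From a sample
$X_1^n=(X_1,\ldots,X_n)$ one has to choose between
\[
H_0:\ X_1^n\sim\bP^{\otimes n}
\qquad\text{and}\qquad
H_1:\ X_1^n\sim\bQ^{\otimes n}.
\]
Chernoff \cite{Ch} found the exponential rate at which the smallest sum of the
two error probabilities decays. Kelbert and Kalimulina \cite{KK} treat a
context-sensitive version, in which a wrong decision at the sample $x_1^n$ costs
$\varphi(x_1^n)$. The cost has product form.

\begin{assumption}[Factorised weight]\label{ass:phi}
There is a measurable function $\varphi:\cX\to[0,\infty)$ such that
$\varphi(x_1^n)=\prod_{i=1}^n\varphi(x_i)$ for every $n$.
\end{assumption}

The likelihoods $p(x_1^n)$ and $q(x_1^n)$ are the analogous products. The
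weighted affinities and the weighted Chernoff information are
\begin{equation}\label{eq:rho}
\rho^{\rw}_\alpha:=\int_{\cX}\varphi\,p^\alpha q^{1-\alpha}\,\rd\mu,
\qquad
\rho^{\rw}:=\inf_{\alpha\in[0,1]}\rho^{\rw}_\alpha,
\qquad
D_C^{\rw}(\bP,\bQ):=-\ln\rho^{\rw}.
\end{equation}

\subsection{Main Result}

Write $L_n^*$ for the least possible sum of the two expected costs. Theorem~3.1
of \cite{KK} states that
\begin{equation}\label{eq:main}
L_n^*=\exp\{-nD_C^{\rw}(\bP,\bQ)+o(n)\},\qquad n\to\infty,
\end{equation}
provided that $p,q>0$ $\mu$-a.e., that $0<\rho^{\rw}_\alpha<\infty$ for all
$\alpha\in[0,1]$, and that
\begin{equation}\label{eq:moment}
\sup_{\alpha\in[0,1]}\int_{\cX}\varphi\,\Bigl|\ln\frac pq\Bigr|\,
p^\alpha q^{1-\alpha}\,\rd\mu<\infty .
\end{equation}
The upper bound $L_n^*\le(\rho^{\rw})^n$ is immediate, so the content of
\eqref{eq:main} is the lower bound. We obtain it from the inequality
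\begin{equation}\label{eq:intro-key}
L_n^*\ \ge\ 2^{-1/\eps}\left[\inf_{\alpha\in[0,1]}\int_{\cX}\varphi\,
\bigl(\alpha p^{-\eps}+(1-\alpha)q^{-\eps}\bigr)^{-1/\eps}\,\rd\mu\right]^n,
\qquad \eps>0,
\end{equation}
which is proved by integrating out one observation at a time. Taking $n$th
roots, letting $n\to\infty$ and then letting $\eps\to0$ gives \eqref{eq:main}.

\subsection{Contributions}

The contribution is the proof, not the value of the exponent. We list what is
new to our knowledge under (N), and what is adopted from earlier work under (A).
\begin{itemize}
\item[(N1)] The derivation of \eqref{eq:main} through \eqref{eq:intro-key}
(Theorem~\ref{thm:main}). It uses neither \eqref{eq:moment} nor the location of
the optimal $\alpha$, and it allows infinite affinities.
\item[(N2)] The same derivation for $M$ densities
(Theorem~\ref{thm:exclusion}). For $\varphi\equiv1$ it is a short proof of
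\cite[Theorem~6]{MNW}.
\item[(A1)] Bounding the Bayes error by means of negative order is due to
Santhi and Vardy \cite{SV} and to Routtenberg and Tabrikian
\cite[Eq.~(20)]{RT}; see also \cite{SaV}. Those one-shot bounds become exact as
$\eps\to\infty$. We use the opposite limit.
\item[(A2)] For $\varphi\equiv1$, the bracket in \eqref{eq:intro-key} is one of
the Chernoff-type coefficients that Nielsen \cite[Definition~1]{N} introduced
in order to bound the error from above.
\item[(A3)] The identity \eqref{eq:update} below is the potential update of the
exponential-weights algorithm of online learning \cite{V,LW}; see
\cite[Chapter~2]{CL}. Here the two hypotheses play the role of the experts,
their log-likelihoods are the losses, and $\eps$ is the learning rate.
\end{itemize}

\subsection{Related Work}

When $\varphi p$ and $\varphi q$ are integrable, $L_n^*$ is, up to normalising
constants, a sum of two tail probabilities of random walks. Proofs of
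Cram\'er's theorem are therefore relevant as well as proofs of Chernoff's. The
arguments known to us are of three kinds.

The first is \emph{exponential tilting}, used in \cite{KK} and, without a
weight, in \cite{NS,MNW}. One passes to the density proportional to
$\varphi p^{\alpha^*}q^{1-\alpha^*}$ at an optimal $\alpha^*$, differentiates
under the integral sign to find the mean log-likelihood ratio, and applies the
law of large numbers. The first-order condition depends on whether $\alpha^*$
is an endpoint, and with a weight the endpoints do occur.

The second goes through \emph{relative entropy}. It uses Sanov's theorem on a
finite alphabet \cite{CT,La}, or the entropy method and the law of large numbers
in general \cite{Yu}. The exponent appears as a variational problem over
measures, and a further duality argument puts it in the form \eqref{eq:rho}.

The third is the \emph{subadditive} proof of Cram\'er's theorem by Cerf and
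Petit \cite{CP}, which also avoids tilting and the law of large numbers. It
shows by a block decomposition that the tail exponent exists and is concave,
computes its Legendre transform by truncation, and inverts the transform in
three cases.

The proof below needs none of these steps, because it never estimates the
probability of an event. Its closest relatives are the sources in (A1)--(A3)
and the single-letterisation of Gallager's function in channel coding
\cite{G,Ar,PV}. Inequality \eqref{eq:intro-key} can be viewed as a
negative-order counterpart of the latter. Information measures of negative
order are studied in \cite{EVG}.

\subsection{Structure of the Paper}

Section~\ref{sec:setup} defines the loss and the power means. The theorem is
proved in Section~\ref{subsec:main}; these two parts together are the whole
proof and rely on none of the cited papers. Section~\ref{subsec:finite} adds a
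finite-$n$ bound, and Section~\ref{sec:examples} contains two examples and the
extension to $M$ hypotheses.

\section{Problem Set-Up and Power Means}\label{sec:setup}

As in \cite[Theorem~3.1]{KK}, we suppose that $p,q>0$ $\mu$-a.e.
(Remark~\ref{rem:zeros} covers the general case.) After a change on a null set,
$0<p,q<\infty$ everywhere. Integrals of non-negative functions take values in
$[0,\infty]$, and $0\cdot\infty=0$.

\subsection{Context-Sensitive Losses}

A decision rule is a measurable map $D:\cX^n\to[0,1]$, giving the probability
with which $H_1$ is chosen. Its total loss and the optimal total loss are
\[
L_n(D):=\bE_{\bP^{\otimes n}}[\varphi D]+\bE_{\bQ^{\otimes n}}[\varphi(1-D)],
\qquad L_n^*:=\inf_D L_n(D).
\]
We start from the standard formula for $L_n^*$.

\begin{proposition}[Integral form of the optimal loss]
For every $n\ge1$,
\begin{equation}\label{eq:loss}
L_n^*=\int_{\cX^n}\varphi(x_1^n)\min\{p(x_1^n),q(x_1^n)\}\,\rd\mu^{\otimes n}.
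\end{equation}
\end{proposition}

\begin{proof}
On $\cX^n$ we have $Dp+(1-D)q\ge\min\{p,q\}$, with equality for
$D=\mathbf 1\{p\le q\}$. Multiply by $\varphi$ and integrate.
\end{proof}

\subsection{Soft Minimum and Power Means}

\begin{definition}[Soft minimum and power mean]
For $\eps>0$, $\alpha\in[0,1]$ and $a,b,u,v>0$, put
\[
H_\eps(a,b):=\bigl(a^{-\eps}+b^{-\eps}\bigr)^{-1/\eps},
\qquad
M_{\eps,\alpha}(u,v):=\bigl(\alpha u^{-\eps}+(1-\alpha)v^{-\eps}\bigr)^{-1/\eps}.
\]
\end{definition}

\begin{lemma}[Elementary properties]\label{lem:means}
Let $a,b,u,v>0$.
\begin{itemize}
\item[(a)] $H_\eps(a,b)\le\min\{a,b\}$.
\item[(b)] With $\alpha=a^{-\eps}/(a^{-\eps}+b^{-\eps})$, which does not depend
on $u$ or $v$,
\begin{equation}\label{eq:update}
H_\eps(au,bv)=H_\eps(a,b)\,M_{\eps,\alpha}(u,v).
\end{equation}
\item[(c)] If $\eps_k\downarrow0$ and $\alpha_k\to\alpha$ in $[0,1]$, then
$M_{\eps_k,\alpha_k}(u,v)\to u^\alpha v^{1-\alpha}$.
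\end{itemize}
\end{lemma}

\begin{proof}
Dropping either summand in $H_\eps$ increases it, which gives (a). Raised to the
power $-\eps$, both sides of \eqref{eq:update} equal
$(au)^{-\eps}+(bv)^{-\eps}$. For (c), fix $u$ and $v$. Uniformly in
$\alpha\in[0,1]$,
\[
\alpha u^{-\eps}+(1-\alpha)v^{-\eps}
=1-\eps\bigl(\alpha\ln u+(1-\alpha)\ln v\bigr)+O(\eps^2),
\]
and hence $\ln M_{\eps,\alpha}(u,v)=\alpha\ln u+(1-\alpha)\ln v+O(\eps)$.
\end{proof}

\section{Asymptotics and Finite-Sample Bounds}\label{sec:main}

\subsection{Asymptotics of the Optimal Loss}\label{subsec:main}

\begin{theorem}[Weighted Chernoff theorem]\label{thm:main}
Let Assumption~\ref{ass:phi} hold and let $p,q>0$ $\mu$-a.e. Then the infimum
in \eqref{eq:rho} is attained, and
\[
\lim_{n\to\infty}(L_n^*)^{1/n}=\rho^{\rw}\qquad\text{in }[0,\infty].
\]
In particular, if $0<\rho^{\rw}_\alpha<\infty$ for all $\alpha\in[0,1]$, then
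$D_C^{\rw}(\bP,\bQ)=\max_{\alpha\in[0,1]}[-\ln\rho^{\rw}_\alpha]$ is finite and
\eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Inserting $\min\{a,b\}\le a^\alpha b^{1-\alpha}$ into \eqref{eq:loss} gives
$(L_n^*)^{1/n}\le\rho^{\rw}_\alpha$ for all $n$ and $\alpha$. It therefore
suffices to find one $\alpha\in[0,1]$ with
\[
\rho^{\rw}_\alpha\le\ell:=\liminf_{n\to\infty}(L_n^*)^{1/n}.
\]

Fix $\eps>0$ and set
\[
c_\eps:=\inf_{\alpha\in[0,1]}\int_{\cX}\varphi\,M_{\eps,\alpha}(p,q)\,\rd\mu,
\qquad
J_n:=\int_{\cX^n}\varphi(x_1^n)\,H_\eps\bigl(p(x_1^n),q(x_1^n)\bigr)\,
\rd\mu^{\otimes n},
\]
with $J_0:=H_\eps(1,1)=2^{-1/\eps}$. By \eqref{eq:update}, for all $a,b>0$,
\[
\int_{\cX}\varphi(x)\,H_\eps\bigl(a\,p(x),b\,q(x)\bigr)\,\rd\mu(x)
\ \ge\ c_\eps\,H_\eps(a,b).
\]
Take $a=p(x_1^n)$ and $b=q(x_1^n)$ (both equal to $1$ if $n=0$), multiply by
$\varphi(x_1^n)$ and integrate over $x_1^n$. Tonelli's theorem gives
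$J_{n+1}\ge c_\eps J_n$. With Lemma~\ref{lem:means}(a), we obtain
\begin{equation}\label{eq:key}
L_n^*\ \ge\ J_n\ \ge\ 2^{-1/\eps}c_\eps^{\,n}.
\end{equation}
Hence $c_\eps\le\ell$ for every $\eps>0$.

We can thus choose, for each $k\ge1$, an $\alpha_k\in[0,1]$ such that
\[
\int_{\cX}\varphi\,M_{1/k,\alpha_k}(p,q)\,\rd\mu\le\ell+\frac1k .
\]
Along a subsequence, $\alpha_k$ converges to some $\alpha\in[0,1]$. Along this
subsequence the integrands converge pointwise to
$\varphi\,p^\alpha q^{1-\alpha}$, by Lemma~\ref{lem:means}(c). Fatou's lemma
gives $\rho^{\rw}_\alpha\le\ell$.
\end{proof}

\begin{remark}[The role of $\alpha$]
In this proof $\alpha$ summarises the sample seen so far. Whatever that sample
is, it enters the next step only as a mixing weight in $[0,1]$. Bounding each
step by its worst case produces the infimum over $[0,1]$ in \eqref{eq:rho}. For
this reason no optimality condition for $\alpha$ is ever used.
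\end{remark}

\begin{remark}[Vanishing densities]\label{rem:zeros}
For arbitrary densities let $A:=\{p>0,\ q>0\}$. Formula \eqref{eq:loss} still
holds, and its integrand vanishes outside $A^n$. The proof did not use that $p$
and $q$ integrate to one, so it applies on $A$ and yields
$(L_n^*)^{1/n}\to\min_{\alpha\in[0,1]}\int_A\varphi\,p^\alpha q^{1-\alpha}\,\rd\mu$.
\end{remark}

\subsection{A Finite-Sample Bound}\label{subsec:finite}

For a bounded log-likelihood ratio, one may let $\eps$ depend on $n$ in
\eqref{eq:key}. We use Hoeffding's lemma \cite{H}: a random variable $Y$ with
values in an interval of length $K$ satisfies
$\ln\bE e^{sY}\le s\,\bE Y+s^2K^2/8$ for all $s\in\bR$.

\begin{corollary}[Explicit remainder]\label{cor:finite}
In the setting of Theorem~\ref{thm:main}, suppose that $0<\rho^{\rw}<\infty$
and that $|\ln(p/q)|\le K$ on $\{\varphi>0\}$ for some $K>0$. Then, for every
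$n\ge1$,
\[
0\ \le\ -\ln L_n^*-nD_C^{\rw}(\bP,\bQ)\ \le\ K\sqrt{\frac{n\ln2}{2}} .
\]
\end{corollary}

\begin{proof}
The left inequality is $L_n^*\le(\rho^{\rw})^n$. For the right one, fix $x$
with $\varphi(x)>0$. Let $Y$ equal $\ln p(x)$ with probability $\alpha$ and
$\ln q(x)$ otherwise. Hoeffding's lemma with $s=-\eps$ gives
$M_{\eps,\alpha}(p,q)\ge e^{-\eps K^2/8}p^\alpha q^{1-\alpha}$ at $x$.
Therefore $c_\eps\ge e^{-\eps K^2/8}\rho^{\rw}$, and \eqref{eq:key} yields
\[
-\ln L_n^*-nD_C^{\rw}(\bP,\bQ)\le\frac{\ln2}{\eps}+\frac{n\eps K^2}{8}.
\]
Take $\eps=K^{-1}\sqrt{8(\ln2)/n}$.
\end{proof}

This computation and its constant are those of the regret bound for exponential
weights with two experts \cite[Theorem~2.2]{CL}.

\section{Examples and Applications}\label{sec:examples}

\subsection{Gaussian Models}

The two examples show situations that tilting has to treat separately and the
proof above does not. In both, $\bP=\cN(\frac12,1)$ and $\bQ=\cN(-\frac12,1)$.
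Then $\ln(p(x)/q(x))=x$, and $\sqrt{pq}$ is $e^{-1/8}$ times the standard
normal density.

\begin{example}[Interior and boundary optimisers]
Let $\varphi(x)=e^{\gamma x}$. Since
$p^\alpha q^{1-\alpha}=\sqrt{pq}\,e^{(\alpha-1/2)x}$,
\[
\ln\rho^{\rw}_\alpha=\tfrac12\bigl(\alpha-\tfrac12+\gamma\bigr)^2-\tfrac18,
\qquad
D_C^{\rw}(\bP,\bQ)=\tfrac18-\tfrac12\bigl(\max\{|\gamma|-\tfrac12,0\}\bigr)^2 .
\]
The optimiser $\alpha^*$ is the point of $[0,1]$ nearest to $\frac12-\gamma$,
and the tilted law is $\cN(\alpha^*-\frac12+\gamma,1)$. For $|\gamma|<\frac12$
the optimiser is interior and the tilted mean is zero. For $|\gamma|=\frac12$
it is an endpoint and the mean is still zero. For $|\gamma|>\frac12$ it is an
endpoint and the mean is non-zero.
\end{example}

\begin{example}[Failure of the law of large numbers]
For $c>0$ let
\[
\varphi(x)=\frac{c}{\pi(1+x^2)\sqrt{p(x)q(x)}} .
\]
Then $\rho^{\rw}_{1/2}=c$ and $\rho^{\rw}_\alpha=\infty$ for
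$\alpha\ne\frac12$, so the hypotheses of \cite{KK} fail. The only available
tilted law is the standard Cauchy law, under which the log-likelihood ratio has
no mean. Theorem~\ref{thm:main} nevertheless gives $(L_n^*)^{1/n}\to c$.

This can be checked directly. We have
$\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$, and a sum of $n$ independent
standard Cauchy variables is Cauchy with scale $n$. By dominated convergence,
\[
L_n^*=c^n\int_{\bR}\frac{n\,e^{-|s|/2}}{\pi(n^2+s^2)}\,\rd s
\sim\frac{4c^n}{\pi n}.
\]
\end{example}

\subsection{Extension to \texorpdfstring{$M$}{M}-ary Hypothesis Exclusion}

Let $p_1,\ldots,p_M$ be positive densities. In the exclusion problem one names
a hypothesis believed to be false, and pays $\varphi(x_1^n)$ if it is the true
one. Naming a hypothesis of smallest likelihood is pointwise optimal, so the
least sum of the $M$ expected costs is
\[
E_n^*:=\int_{\cX^n}\varphi(x_1^n)\min_{1\le i\le M}p_i(x_1^n)\,\rd\mu^{\otimes n}.
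\]
Let $\Delta_M$ be the simplex of probability vectors
$\alpha=(\alpha_1,\ldots,\alpha_M)$.

\begin{theorem}[Weighted exclusion exponent]\label{thm:exclusion}
Under Assumption~\ref{ass:phi},
\[
\lim_{n\to\infty}(E_n^*)^{1/n}
=\min_{\alpha\in\Delta_M}\int_{\cX}\varphi\prod_{i=1}^Mp_i^{\alpha_i}\,\rd\mu .
\]
\end{theorem}

\begin{proof}
The upper bound follows from $\min_ia_i\le\prod_ia_i^{\alpha_i}$. For positive
vectors $a$ and $u$, put $H_\eps(a):=(\sum_ia_i^{-\eps})^{-1/\eps}$ and
$M_{\eps,\alpha}(u):=(\sum_i\alpha_iu_i^{-\eps})^{-1/\eps}$.
Lemma~\ref{lem:means} and its proof hold with $M$ summands, the weights in (b)
being $\alpha_i=a_i^{-\eps}/\sum_ja_j^{-\eps}$. Since
$H_\eps(1,\ldots,1)=M^{-1/\eps}$, the induction leading to \eqref{eq:key} gives
\[
E_n^*\ge M^{-1/\eps}\left[\inf_{\alpha\in\Delta_M}
\int_{\cX}\varphi\,M_{\eps,\alpha}(p_1,\ldots,p_M)\,\rd\mu\right]^n .
\]
So the bracket is at most $\ell:=\liminf_n(E_n^*)^{1/n}$ for every $\eps>0$.
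For $\eps=1/k$, choose a point of $\Delta_M$ at which the integral is at most
$\ell+1/k$. A subsequence of these points converges to some
$\alpha\in\Delta_M$, and Fatou's lemma gives
$\int\varphi\prod_ip_i^{\alpha_i}\,\rd\mu\le\ell$.
\end{proof}

For $\varphi\equiv1$ this result is due to Mishra, Nussbaum and Wilde
\cite[Theorem~6]{MNW}. Their proof combines the law of large numbers with
differential calculus on the simplex.

\section{Conclusions}

The weighted Chernoff theorem follows from the product rule \eqref{eq:update}
and the convergence of power means to geometric means. Softening the minimum
costs a factor $2^{-1/\eps}$, which does not depend on $n$ and so leaves the
exponent unchanged. In return, the observations can be integrated out one at a
time.

\subsection*{Open Problems}
\begin{itemize}
\item[(a)] \emph{Prefactors.} In regular models with an interior optimiser, the
remainder in \eqref{eq:main} is of order $\ln n$ \cite{BR}, whereas
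Corollary~\ref{cor:finite} gives order $\sqrt n$. Can a soft minimum that
changes from step to step recover the correct order as simply?
\item[(b)] \emph{Markov observations.} The induction uses only a one-step
conditional bound. Is there an equally short argument for Markov chains, where
a spectral radius takes the place of $\rho^{\rw}_\alpha$?
\end{itemize}

\end{document}
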